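# Exceptional Sets for Finite Time Identification in Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares identifies almost every unstable linear system from one trajectory. We determine the volume of the set of systems that are still unidentified at time $n$, up to factors polynomial in $n$, for fixed dimension $p$ and zero initial state.

Consider transition matrices of bounded norm whose eigenvalues have modulus at least $r>1$, and put $\tau=1/(\epsilon r^n)$. Suppose that the noise is Gaussian, $p\ge3$, $\delta\le1/10$, and $\epsilon$ is below a small multiple of $n^{-1/2}$. For nonsingular noise, every estimator has error above $\epsilon$ with probability above $\delta$ on a set of volume at least $\min\{1,\tau^2/\delta^2,\tau^3/\delta^4\}$. Least squares attains this bound. For fixed $\delta$ and singular noise of rank $1$, $2$, $3$, or more, the optimal power of $\tau$ is $1$, $2$, $5/2$, or $3$, respectively.

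We also allow stable and unit roots, excluding only eigenvalue moduli in $(1,r)$. For $p\ge2$, nonsingular sub-Weibull noise, fixed $\delta$ and small fixed $\epsilon$, least squares then fails on a set of volume $r^{-3n}$.

*Keywords:* Unstable Systems; Finite Time Identification; Lower Bounds; Regularity; Reachability; Krylov Matrices.

## 1 Introduction

The task is to estimate $A\in\mathbb R^{p\times p}$ from the first $n$ steps of
$$x(t+1)=Ax(t)+w(t+1),\qquad x(0)=0. \tag{1}$$
The asymptotic theory for unstable $A$ goes back to Anderson [2] and Lai and Wei [3]. Nielsen [4] and Phillips and Magdalinos [5] showed that least squares is inconsistent when $A$ is *irregular*, that is, when an eigenvalue outside the unit circle has two independent eigenvectors.

Faradonbeh, Tewari and Michailidis [1] proved finite time bounds for regular, reachable systems without unit roots. They justify their spectral assumptions by the fact that the excluded matrices have Lebesgue measure zero. Sarkar and Rakhlin [6] sharpened the bounds and allowed unit roots.

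The constants in these results blow up near the excluded matrices. At any finite time, therefore, the guarantees miss a set of positive measure. We ask how large this set really is, and whether another estimator could make it smaller.

The existing bounds do not answer either question. The explosive error bound in [6] contains the factor $1/(\delta\,\phi_{\min}(A))$, and $\phi_{\min}(A)$ is at most a constant times the smallest eigenvalue gap. Gaps below $\tau$ occur on a set of volume of order $\tau^2$, so this bound cannot give a power of $\tau$ above two. The explosive lower bounds of [6, 7] concern scalar or scaled orthogonal systems. The lower bound of Jedra and Proutiere [8] depends on the controllability Gramian, which does not degenerate at irregular matrices.

We work with matrices of bounded norm in a fixed dimension, and ignore factors polynomial in $n$. Let $r>1$ be a lower bound on the moduli of the explosive eigenvalues, and let $\tau=1/(\epsilon r^n)$. The contributions are as follows.

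1. For explosive systems and sub-Weibull noise with a bounded density, least squares fails on a set of volume at most $\min\{1,\tau^2/\delta^2,\tau^3/\delta^4\}$.
2. For fixed $\delta$, no density is needed. The power of $\tau$ is $1$, $2$, $5/2$ or $3$, depending on the rank of the noise covariance.
3. No estimator improves on either bound, even if it knows the noise law. This holds for Gaussian noise, $p\ge3$, $\delta\le1/10$, and $\epsilon$ below a small multiple of $n^{-1/2}$.
4. When stable and unit roots are also allowed, the volume on which least squares fails is $r^{-3n}$. This holds for nonsingular sub-Weibull noise, fixed $\delta$, and small fixed $\epsilon$.

Irregular matrices have codimension three [9], and relating the probability of a hard instance to a codimension is a familiar idea [10]. Here that count is not a proof, because the error is not inversely proportional to the distance from irregularity (Remark 1). The count also misses the dependence on $\delta$ and the exponent $5/2$.

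We instead bound a Krylov matrix by quantities that combine eigenvalue gaps with angles between eigenvectors. We then integrate these quantities using the partial Schur decomposition of [11, 12]. For related estimates on gaps, eigenvector conditioning and controllability of random matrices, see [13, 14].

Section 2 formulates the problem and Section 3 states the results. The proofs are in the appendices.

### 1.1 Notations

The transpose of $A$, without conjugation, is $A'$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_{\min}$ is the least singular value. Lebesgue measure is $\mathrm{vol}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

Throughout, $p\ge2$ and $1<r<R$ are fixed. The letter $c$ denotes a large constant that may change at each occurrence. It depends only on $p,r,R$ and the noise law, and in Theorems 2 and 3 also on $\delta$. We always assume $n\ge c$. We write $a\lesssim b$ for $a\le cn^cb$.

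## 2 Problem Formulation and Preliminaries

We use the noise model of [1].

**Assumption 1.** The vectors $w(t)$ are independent, with mean zero and covariance $C\ne0$. There are $b_0,d_0,\alpha>0$ such that $\mathbb P(|w_i(t)|>y)\le b_0\exp(-y^\alpha/d_0)$ for all $i,t$ and $y>0$.

The least-squares estimate $\hat A$ is any minimizer of $\sum_{t<n}\|x(t+1)-\hat Ax(t)\|^2$. An *estimator* is any measurable function of $x(0),\dots,x(n)$. It may depend on $\epsilon,\delta,r,R$ and the noise law.

Let $\mathcal B=\{A:\|A\|\le R\}$. The explosive and general classes are
$$\mathcal E=\{A\in\mathcal B:\text{ all eigenvalues satisfy }|\lambda|\ge r\},$$
$$\mathcal G=\{A\in\mathcal B:\text{ no eigenvalue satisfies }1<|\lambda|<r\}.$$
Neither class imposes regularity or reachability.

**Definition 1 (Exceptional set).** For $\epsilon,\delta\in(0,1)$, the exceptional set of an estimator $\tilde A$ is
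$$\mathcal X(\tilde A)=\{A\in\mathcal B:\ \mathbb P_A(\|\tilde A-A\|>\epsilon)>\delta\}.$$

The results are stated in terms of
$$\tau=\frac1{\epsilon r^n},\qquad M(\tau,\delta)=\min\Big\{1,\frac{\tau^2}{\delta^2},\frac{\tau^3}{\delta^4}\Big\}.$$

**Example 1 (Random feedback).** The stabilization scheme of [1, 17] applies a random feedback $L$ to a plant $[A_x,A_u]$ and identifies $A=A_x+A_uL$. The experiment has finite length. Thus the relevant risk in drawing $L$ is that $A$ falls in $\mathcal X(\hat A)$. Corollary 2 bounds this risk.

## 3 Main results

### 3.1 Nearly irregular matrices

Suppose that $A\in\mathcal B$ has distinct eigenvalues $\lambda_1,\dots,\lambda_p$, as almost every matrix does. Let $P_i\in\mathbb C^p$ be unit vectors with $P_i'A=\lambda_iP_i'$. For $i\ne k$, the sine of the angle between $P_i$ and $P_k$ is $\theta_{ik}=\|P_iP_k'-P_kP_i'\|$.

**Definition 2.** For $i\ne k$, let
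$$\Delta_{ik}=|\lambda_i-\lambda_k|\prod_{l\ne i,k}\big(|\lambda_l-\lambda_i|\vee|\lambda_l-\lambda_k|\big),\qquad \Gamma_{ik}=\frac{\Delta_{ik}}{\theta_{ik}}.$$

Let $b$ be the off-diagonal entry of a Schur form of $A'$ restricted to $\mathrm{span}(P_i,P_k)$. A $2\times2$ calculation gives
$$|\lambda_i-\lambda_k|/\theta_{ik}=\big(|\lambda_i-\lambda_k|^2+|b|^2\big)^{1/2}. \tag{2}$$
Hence $\Delta_{ik}\le\Gamma_{ik}\le c$. When two eigenvalues merge into a Jordan block, away from the others, $\Delta_{ik}$ vanishes but $\Gamma_{ik}$ does not.

The Gram matrix of an explosive system is governed by $K(A,z)=[z,Az,\dots,A^{p-1}z]$ for a random vector $z$. The following two lemmas control this matrix.

**Lemma 1.** *If $A\in\mathcal B$ has distinct eigenvalues, then for all $z\in\mathbb R^p$,*
$$\min_{i\ne k}\Gamma_{ik}|P_i'z||P_k'z|\le c\,\|z\|\,\sigma_{\min}(K(A,z)).$$

**Lemma 2.** *For $0<y\le1$,*
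$$\mathrm{vol}\big\{A\in\mathcal B:\min_{i\ne k}\Gamma_{ik}\Delta_{ik}^2\le y\big\}\le c\,y\log^c(3/y).$$

**Remark 1.** Let $A$ be the $3\times3$ upper bidiagonal matrix with constant diagonal $\lambda>1$ and superdiagonal $(1,\eta)$. For small $\eta$, its distance from the irregular matrices is of order $\eta$. Yet $\sigma_{\min}(K(A,z))$ is of order $\eta^2$ for typical $z$. So the exceptional set is not simply a tube of radius $\tau$ around the irregular matrices.

### 3.2 Explosive systems

**Theorem 1.** *Let $C$ be nonsingular.*

*(i) If $w(1)$ has a bounded density, then for all $\epsilon,\delta\in(0,1)$,*
$$\mathrm{vol}(\mathcal X(\hat A)\cap\mathcal E)\lesssim M(\tau,\delta).$$

*(ii) If the noise is Gaussian, $p\ge3$, $\delta\le1/10$ and $\epsilon\le1/(c\sqrt n)$, then every estimator satisfies*
$$\mathrm{vol}(\mathcal X(\tilde A)\cap\mathcal E)\gtrsim M(\tau,\delta).$$

The two nontrivial branches of $M$ have different causes. For $\delta>\sqrt\tau$, the hard systems are close to irregular ones. For $\tau<\delta<\sqrt\tau$, they are close to regular systems with a $2\times2$ Jordan block.

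Theorem 1 determines the time needed to identify all but a prescribed volume of systems. Let $N(\epsilon,\delta,\beta)$ be the least $N$ such that, for every $n\ge N$, some estimator has $\mathrm{vol}(\mathcal X(\tilde A)\cap\mathcal E)\le\beta$. Put
$$T=\log\frac1\epsilon+\log\frac1\delta+\min\Big\{\frac12\log\frac1\beta,\ \frac13\log\frac1{\beta\delta}\Big\}.$$

**Corollary 1.** *Let the noise be Gaussian with nonsingular $C$, and let $p\ge3$ and $\delta\le1/10$. If $T\ge c$ and $\epsilon\vee\beta\le T^{-c}$, then*
$$N(\epsilon,\delta,\beta)=\frac{T}{\log r}+O(\log T),$$
*and least squares attains this time length.*

The analysis of [1] also permits discrete noise and singular $C$. In that case nearly unreachable systems contribute as well. Let $m=\mathrm{rank}\,C$. Define $\kappa=3$ if $m=p$, and $\kappa=\min\{m,\,1+m/2,\,3\}$ if $m<p$.

**Theorem 2.** *Fix $\delta\in(0,1/10]$.*

*(i) Under Assumption 1 alone, $\mathrm{vol}(\mathcal X(\hat A)\cap\mathcal E)\lesssim(\tau\wedge1)^\kappa$ for all $\epsilon\in(0,1)$.*

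*(ii) If the noise is Gaussian, $p\ge3$ and $\epsilon\le1/(c\sqrt n)$, then every estimator satisfies $\mathrm{vol}(\mathcal X(\tilde A)\cap\mathcal E)\gtrsim(\tau\wedge1)^\kappa$.*

Reachability is thus the dominant obstruction for singular noise of rank one or two, and regularity is dominant for rank at least four. The exponent $5/2$ comes from near-Jordan blocks whose left eigenvector is almost orthogonal to the noise.

### 3.3 General systems

With stable modes the error is no longer exponentially small. The exceptional set still is.

**Theorem 3.** *Let $C$ be nonsingular and fix $\delta\in(0,1)$. Under Assumption 1, if $c\sqrt{(\log n)/n}\le\epsilon\le1/c$, then*
$$r^{-3n}\lesssim\mathrm{vol}(\mathcal X(\hat A)\cap\mathcal G)\lesssim r^{-3n}.$$

The lower bound in Theorem 3 concerns least squares only.

**Corollary 2.** *In Example 1, let $[A_x,A_u]$ be controllable, and let $L$ have a bounded density with bounded support. Under the hypotheses of Theorem 1(i),*
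$$\mathbb P_L\big(A_x+A_uL\in\mathcal X(\hat A)\cap\mathcal E\big)\lesssim M(\tau,\delta).$$
*Under those of Theorem 3, $\mathbb P_L(A_x+A_uL\in\mathcal X(\hat A)\cap\mathcal G)\lesssim r^{-3n}$. The constants also depend on the plant and on the law of $L$.*

## 4 Concluding Remarks

The measure-zero exclusion of [1] has a sharp finite time form. For explosive Gaussian systems with $p\ge3$, and small $\epsilon$ and $\delta$, no estimator has a smaller exceptional set than least squares, up to polynomial factors in $n$.

We have not tracked the dependence on $p$. We have also excluded eigenvalues with modulus in $(1,r)$. The decay rate of the exceptional volume on the whole ball $\mathcal B$ is not determined here.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

We may assume that every $P_i'z$ is nonzero. Write $K=K(A,z)$. Since $P_i'K=(P_i'z)(1,\lambda_i,\dots,\lambda_i^{p-1})$, the matrix $K$ is invertible. The vector polynomial $F(\lambda)=(1,\lambda,\dots,\lambda^{p-1})K^{-1}$ satisfies $F(\lambda_i)=P_i'/(P_i'z)$.

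Let $F[S]$ be the divided difference of $F$ at $\{\lambda_i:i\in S\}$. Newton's interpolation formula gives $\|K^{-1}\|\le c\max_S\|F[S]\|$. It therefore suffices to bound each $\|F[S]\|$ by $c\Lambda$, where
$$\Lambda=\max_{i\ne k}\frac{\|z\|}{\Gamma_{ik}|P_i'z||P_k'z|}.$$

For singletons, $1/|P_i'z|\le c\Lambda$, because $|P_k'z|\le\|z\|$ and $\Gamma_{ik}\le c$. For pairs,
$$\|F[\{i,k\}]\|=\frac{\|(P_iP_k'-P_kP_i')z\|}{|\lambda_i-\lambda_k||P_i'z||P_k'z|}\le\frac{\theta_{ik}\|z\|}{|\lambda_i-\lambda_k||P_i'z||P_k'z|}.$$

For $|S|\ge3$, choose $a,b\in S$ that maximize $|\lambda_a-\lambda_b|$. Then
$$F[S]=\frac{F[S\setminus\{a\}]-F[S\setminus\{b\}]}{\lambda_b-\lambda_a},$$
and the denominator dominates every distance within $S$. By induction,
$$\|F[S]\|\le2^{|S|-2}\max_{i\ne k\in S}\frac{\|F[\{i,k\}]\|}{\prod_{l\in S\setminus\{i,k\}}(|\lambda_l-\lambda_i|\vee|\lambda_l-\lambda_k|)}.$$
The factors of $\Delta_{ik}$ with $l\notin S$ are at most $2R$. Hence $\|F[S]\|\le c\Lambda$. ∎

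### A.2 Proof of Lemma 2

For $1\le\ell<p$, an orthogonal matrix $O$, and $B\in\mathbb R^{\ell\times\ell}$, write
$$A=O\begin{bmatrix}A_1&H\\0&B\end{bmatrix}O',\qquad J=\prod_{\lambda\in\mathrm{spec}B}|\det(A_1-\lambda I)|. \tag{3}$$
Partition $O=[O_1,O_2]$, where $O_2$ has $\ell$ columns. Let $dO$ be Haar probability measure.

**Proposition 1** (cf. [11, 12]). *For measurable $f\ge0$,*
$$\int\sum_Sf(A,S)\,dA=c_{p,\ell}\int f(A,\mathrm{range}\,O_1)\,J\,dA_1\,dH\,dB\,dO,$$
*where $c_{p,\ell}>0$ and $S$ runs over the real invariant subspaces of $A$ of dimension $p-\ell$.*

We prove that, for $2/3\le s<1$,
$$\int_{\mathcal B}\sum_{i\ne k}(\Gamma_{ik}\Delta_{ik}^2)^{-s}\,dA\le c(1-s)^{-c}. \tag{4}$$
The lemma then follows from Markov's inequality with $1-s=1/(3+\log(1/y))$. All integrals below are over bounded sets.

*Reduction to small blocks.* The closure of $\{\lambda_i,\lambda_k\}$ under conjugation has $\ell\in\{2,3,4\}$ elements. If $\ell<p$, apply Proposition 1 with these elements as the spectrum of $B$. The angle $\theta_{ik}$ depends only on $B$.

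Put $d_i=|\det(A_1-\lambda_iI)|$. The eigenvalues of $A_1$ contribute a factor of at least $(d_id_k)^{1/2}$ to $\Delta_{ik}$, and $J\le cd_id_k$. Let $a=3s-2\in[0,1)$. By Cauchy–Schwarz, the integral over $A_1$ is at most
$$c\int(d_id_k)^{-a/2}dA_1\le c\sup_{\lambda\in\mathbb C}\int|\det(A_1-\lambda I)|^{-a}dA_1\le c(1-s)^{-p}.$$

For the last inequality, write the determinant as the product of its Gaussian elimination pivots. The $j$th pivot is the $j$th diagonal entry plus a function of the other entries of the leading $j\times j$ block. Integrate the diagonal entries from last to first. Each integration gives at most $c/(1-a)$.

It remains to bound the same integral for $B$ alone. Write $g=|\lambda_i-\lambda_k|$ and $\gamma=g/\theta_{ik}$.

We use the following fact. Under Lebesgue measure on a bounded set of real $2\times2$ matrices, a nonreal eigenvalue $\lambda$ has planar density at most $c|\mathrm{Im}\,\lambda|$. Indeed, in suitable linear coordinates $\mathrm{Re}\,\lambda=t_0$ and $(\mathrm{Im}\,\lambda)^2=t_3^2-t_1^2-t_2^2$, and $t_1^2+t_2^2$ has bounded density.

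*Case $\ell=2$.* Let $B_0$ be the traceless part of $B$, which ranges over a three-dimensional space. We have $g^2=4|\det B_0|$, and $\gamma\ge\|B_0\|_F$ by (2). In polar coordinates,
$$\int(\gamma g^2)^{-s}dB\le c\int_0^c\varrho^{2-3s}d\varrho\int_{\|B_0\|_F=1}|\det B_0|^{-s}\le c(1-s)^{-2}.$$
Here we used that $\det$ is a nondegenerate quadratic form, so it vanishes only to first order on the sphere.

*Case $\ell=3$.* The pair consists of a real $\mu$ and a nonreal $\lambda$. Since $|\bar\lambda-\mu|=g$, we have $\Gamma\Delta^2\ge\gamma g^5$.

Apply Proposition 1 to $B$, with lower block $\mu$, upper block $B_1$, and $H\in\mathbb R^2$. The Jacobian is $g^2$. Let $q'$ be a unit left eigenvector of $B_1$ for $\lambda$. The two left eigenvectors of the block matrix are $(0,0,1)$ and $(q',\,q'H/(\lambda-\mu))$. Thus $\gamma\ge|q'H|$.

One of $\mathrm{Re}\,q$ and $\mathrm{Im}\,q$ has norm at least $1/\sqrt2$, so $\int\gamma^{-s}dH\le c/(1-s)$. As $|\mathrm{Im}\,\lambda|\le g$, the remaining integral is at most
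$$c\int|\lambda-\mu|^{3-5s}\,d^2\lambda\,d\mu\le c/(1-s).$$

*Case $\ell=4$.* Let $\lambda,\mu$ be the eigenvalues of $B$ in the upper half-plane. Put
$$g_0=|\lambda-\mu|,\qquad h=\mathrm{Im}\,\lambda+\mathrm{Im}\,\mu,\qquad g_1=|\lambda-\bar\mu|\ge g_0\vee h.$$
Every nonconjugate pair has $\Gamma\ge\Delta\ge g_0g_1^2/4$.

Split $B$ into two $2\times2$ blocks by Proposition 1. The Jacobian is $g_0^2g_1^2$, and the two eigenvalue densities contribute at most $cg_1^2$. Since $s\ge2/3$, the integrand is at most
$$c\,g_0^{2-3s}g_1^{4-6s}\le c\,g_0^{4-6s}h^{2-3s}.$$
Integrating in the linear coordinates $(\lambda-\mu,\,h,\,\mathrm{Re}\,\lambda)\in\mathbb C\times\mathbb R^2$ gives $c(1-s)^{-2}$. This proves (4). ∎

### A.3 Proof of Theorem 1

*Preparation.* For $A\in\mathcal E$, the Schur form gives $\|A^{-t}\|\le ct^pr^{-t}$ for $t\ge1$. As in [1, 2], write
$$x(t)=A^tz-e(t),\qquad z=\sum_{s=1}^nA^{-s}w(s),\qquad e(t)=\sum_{s=t+1}^nA^{t-s}w(s). \tag{5}$$
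Let $X,D,Y,W$ have columns $x(t),A^tz,e(t),w(t+1)$, respectively, for $0\le t<n$. Then $X=D-Y$, and the last $p$ columns of $D$ form $A^{n-p}K(A,z)$. Hence
$$\sigma_{\min}(D)\gtrsim r^n\sigma_{\min}(K(A,z)). \tag{6}$$

By Assumption 1, the event $\mathcal N=\{\max_{t\le n}\|w(t)\|\le n^{2/\alpha}\}$ has probability at least $1-r^{-n}/2$. On $\mathcal N$ we have $\|z\|,\|Y\|,\|W\|\lesssim1$.

The rows of $(\hat A-A)X$ are the projections of the rows of $W$ onto the row space of $X$. So $\|\hat A-A\|>\epsilon$ implies $\sigma_{\min}(D)\le\|W\|/\epsilon+\|Y\|$. By (6) and Lemma 1, for $A$ with distinct eigenvalues,
$$\mathcal N\cap\{\|\hat A-A\|>\epsilon\}\ \subset\ \Big\{\|z\|\lesssim1,\ \min_{i\ne k}\Gamma_{ik}|P_i'z||P_k'z|\lesssim\tau\Big\}. \tag{7}$$

Define
$$G(A)=\max_{i\ne k}\min\big\{1,\ (\tau/\Gamma_{ik})^{1/2},\ \tau/\Delta_{ik}\big\}.$$
If $G(A)\ge y$, then some pair has $\Gamma_{ik}\le c\wedge(\tau/y^2)$ and $\Delta_{ik}\le\tau/y$. Since $\tau\ge r^{-n}$, Lemma 2 gives
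$$\mathrm{vol}\{A\in\mathcal B:G(A)\ge y\}\lesssim M(\tau,y),\qquad0<y\le1. \tag{8}$$

**Proposition 2.** *Let $P,Q\in\mathbb C^p$ be unit vectors with $\theta=\|PQ'-QP'\|>0$. Let $\xi$ be uniform in the unit ball of $\mathbb R^p$. For $y>0$,*
$$\mathbb P(|P'\xi||Q'\xi|\le y)\le c\min\{\sqrt y,\ (y/\theta)\log(2+1/y)\}.$$

*Part (i).* If $\delta\le\tau$, then $M=1$ and there is nothing to prove. Otherwise $\mathbb P(\mathcal N^c)\le\delta/2$.

The vector $z$ is $A^{-1}w(1)$ plus an independent vector, so its density is at most $c$. By Proposition 2 and rescaling, the event on the right of (7) has probability $\lesssim G(A)$. Thus almost every $A\in\mathcal X(\hat A)\cap\mathcal E$ has $G(A)\gtrsim\delta$. Now apply (8).

*Part (ii).* In the coordinates (3), the process $y(t)=O_2'x(t)$ satisfies
$$y(t+1)=By(t)+O_2'w(t+1).$$
Its law depends only on $(O,B)$. Let $\sigma^2$ be the least nonzero eigenvalue of $C$. Define $\rho=(R-r)/20$ and the event
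$$\mathcal W=\Big\{\lambda_{\min}\Big(\sum_{t<n}y(t)y(t)'\Big)\le\frac{\sigma^2}{9\epsilon^2}\Big\}.$$

**Proposition 3.** *Let the noise be Gaussian, $p\ge3$, $\ell\in\{1,2\}$ and $\epsilon\le\rho/20$. Let $u=u(O)$ be a measurable unit vector in $\mathrm{range}\,C$, and put $B(k)=B+O_2'uk'$ for $k\in\mathbb R^\ell$. Let $\Omega$ be a measurable set of pairs $(O,B)$. Suppose that for each pair there is $q\ge4\delta$ such that, for all $\|k\|\le\rho$:*

- *$\|B(k)-rI\|\le2\rho$, and the eigenvalues of $B(k)$ have modulus at least $r$;*
- *the probability of $\mathcal W$ under $(O,B(k))$ lies in $[q,2q]$.*

*Then every estimator has $\mathrm{vol}(\mathcal X(\tilde A)\cap\mathcal E)\ge c^{-1}\int_\Omega dB\,dO$.*

For $h>0$, let $\mathcal T_h$ be the set of matrices $B=\begin{bmatrix}\lambda_1&b\\0&\lambda_2\end{bmatrix}$ with
$$r\le\lambda_2\le r+\frac1n,\qquad0<\lambda_1-\lambda_2\le\frac{1\wedge(\tau/h)}{n^2},\qquad|b|\le\frac{1\wedge(\tau/h^2)}{n^3}.$$
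Put $\zeta=(\zeta_1,\zeta_2)'=\sum_{s=1}^nB^{-s}O_2'w(s)$.

**Proposition 4.** *Let the noise be Gaussian, $\mathrm{rank}\,C\ge3$, and $\epsilon\le1/(c\sqrt n)$. Let $\mathcal O$ be a set of orthogonal matrices, of Haar measure $|\mathcal O|$. Suppose that for all $O\in\mathcal O$ and $B\in\mathcal T_h$,*
$$\mathbb P(|\zeta_2|\le h)\ge5\delta,\qquad\mathbb P\big(|\zeta_1|<1/n\ \big|\ |\zeta_2|\le h\big)\le1/10. \tag{9}$$
*Then every estimator satisfies*
$$\mathrm{vol}(\mathcal X(\tilde A)\cap\mathcal E)\gtrsim|\mathcal O|\,\big(1\wedge(\tau/h)\big)^2\big(1\wedge(\tau/h^2)\big).$$

Take $\mathcal O$ to be the whole orthogonal group, and take $h=n\delta$. Since $C$ is nonsingular, $I/c\preceq\mathrm{Cov}\,\zeta\preceq cI$. Therefore $\mathbb P(|\zeta_2|\le h)\ge(1/2)\wedge(h/c)\ge5\delta$. Also, the conditional density of $\zeta_1$ given $\zeta_2$ is at most $c$. So (9) holds. The result follows from the identity
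$$\big(1\wedge(\tau/\delta)\big)^2\big(1\wedge(\tau/\delta^2)\big)=M(\tau,\delta).\qquad∎$$

### A.4 Proof of Corollary 1

Let $\tau_*=\delta\beta^{1/2}\vee\delta^{4/3}\beta^{1/3}$. Then $M(\tau_*,\delta)=\beta$ and $\tau/\tau_*=e^Tr^{-n}$.

Suppose $n\log r\ge T+c_1\log T$, with $c_1$ large. Theorem 1(i) bounds the exceptional volume of least squares by $cn^c(e^Tr^{-n})^2\beta\le\beta$.

Now let $n=\lfloor(T-c_1\log T)/\log r\rfloor$. The assumption on $\epsilon$ makes Theorem 1(ii) applicable. Every estimator then has exceptional volume at least $(1\wedge\beta T^{2c_1})/(cn^c)$. This exceeds $\beta$ when $c_1$ and the constant in the hypothesis are large enough. ∎

### A.5 Proof of Theorem 2

The next statement is a uniform version of the anti-concentration property used in [1].

**Proposition 5.** *For each $\delta>0$ there are $\psi>0$ and $n_0$ such that, for $n\ge n_0$, $P\in\mathbb C^p$ and $1\le|\lambda|\le R$,*
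$$\mathbb P\Big(\Big|\sum_{t=1}^n\lambda^{-t}P'w(t)\Big|<\psi\|C^{1/2}P\|\Big)\le\delta.$$

*Part (i).* We may assume $\tau\le1$. Note that $P_i'z=\sum_t\lambda_i^{-t}P_i'w(t)$. Apply Proposition 5 with $\delta/(2p)$ in place of $\delta$. With probability at least $1-\delta$, the event $\mathcal N$ occurs and $|P_i'z|\ge\psi\|C^{1/2}P_i\|$ for all $i$.

For exceptional $A$, this event intersects the failure event. By (7), almost every exceptional $A\in\mathcal E$ therefore satisfies
$$\min_{i\ne k}\Gamma_{ik}\|C^{1/2}P_i\|\|C^{1/2}P_k\|\lesssim\tau. \tag{10}$$
If $m=p$, this gives $\min\Gamma_{ik}\Delta_{ik}^2\le\min\Gamma_{ik}^3\lesssim\tau^3$, and Lemma 2 applies.

If $m<p$, replace $A$ by $OAO'$ with $O$ Haar distributed. This preserves Lebesgue measure on $\mathcal B$ and all $\Gamma_{ik},\Delta_{ik}$. It replaces $P_i$ by $OP_i$.

The subspace $O'(\mathrm{range}\,C)$ has the law of the span of $m$ independent vectors $\xi_j$, each uniform in the unit ball. Under this coupling, $|P'\xi_j|\le c\|C^{1/2}OP\|$ for all $j$ and $P$. By independence and Proposition 2, the probability that $OAO'$ satisfies (10) is $\lesssim G(A)^m$.

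Now use (8) on the $O(n)$ dyadic levels between $\tau$ and $1$:
$$\mathrm{vol}(\mathcal X(\hat A)\cap\mathcal E)\lesssim\int_{\mathcal B}G^m\,dA\lesssim\max_{\tau\le y\le1}y^mM(\tau,y)=\tau^m\vee\tau^{1+m/2}\vee\tau^3.$$
The equality holds because $y^mM(\tau,y)$ is a monomial in $y$ on each of $[\tau,\sqrt\tau]$ and $[\sqrt\tau,1]$.

*Part (ii), $m\le2$.* Let $o_j$ denote the columns of $O$. Apply Proposition 3 with $\ell=1$ and any fixed unit $u\in\mathrm{range}\,C$. Put $\eta=(\tau\wedge1)/n^2$ and
$$\Omega=\{(O,B):\|C^{1/2}o_p\|\le\eta,\ \ r+1/n\le B\le r+2/n\}.$$
Then $|o_p'u|\le c\eta$, so $B(k)\in[r,r+3/n]$. Consequently
$$\mathbb E\sum_{t<n}y(t)^2\le c\eta^2r^{2n}\le c/(n^4\epsilon^2).$$
Thus $\mathcal W$ has probability at least $1/2$, and we can take $q=1/2$. Since $m<p$, the measure of $\Omega$ is at least $\eta^m/(cn)$.

*Part (ii), $m\ge3$.* For $s>0$, let
$$\mathcal O_s=\{O:\|C^{1/2}o_{p-1}\|\ge1/c,\ \|C^{1/2}o_p\|\le s\}.$$
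For $O\in\mathcal O_s$ and $B\in\mathcal T_h$, we have $\mathrm{Var}\,\zeta_2\le cs^2$. The first term of the series for $\zeta$ gives $\mathrm{Var}\,\zeta_1\ge1/c$. So (9) holds with $h=c_1s$, for a large constant $c_1$.

Taking $s=\|C^{1/2}\|$ gives $|\mathcal O_s|\ge1/c$. Proposition 4 then yields the lower bound $(\tau\wedge1)^3$. This settles the cases $m=p$ and $m\ge4$.

If $m=3<p$, take $s=(\tau\wedge1)^{1/2}$. The condition on $o_p$ has probability at least $s^3/c$. Given $o_p$, the condition on $o_{p-1}$ has probability at least $1/c$, because $o_p^\perp$ meets $\mathrm{range}\,C$ nontrivially. Proposition 4 gives the lower bound $s^3\cdot s^2=(\tau\wedge1)^{5/2}$. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Let $A\in\mathcal G$ have distinct eigenvalues and satisfy $\min\Gamma_{ik}\ge n^{c_1}r^{-n}$. We show that $A$ is not exceptional if $c_1$ is large. Since $\Delta_{ik}\le\Gamma_{ik}$, Lemma 2 then gives the bound. The other constants below do not depend on $c_1$.

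Let $Q_1$ and $Q_2$ be real orthonormal bases of the invariant subspaces of $A'$ for $|\lambda|\le1$ and $|\lambda|\ge r$. If one subspace is trivial, omit its terms. The process $Q_j'x(t)$ has transition matrix $Q_j'AQ_j$ and noise $Q_j'w(t)$.

Put $X_1=Q_1'X$, and decompose $Q_2'X=D-Y$ as in (5). The rows of $D$ lie in a deterministic space $\mathcal D\subset\mathbb R^n$. This is the solution space of the linear recurrence whose characteristic polynomial is that of $Q_2'AQ_2$.

A superscript minus will denote restriction to times $t<n/2$. Running the recurrence backwards gives
$$\|d^-\|\lesssim r^{-n/2}\|d\|,\qquad d\in\mathcal D. \tag{11}$$

With probability at least $1-\delta/2$, the following all hold:

(a) $\|W\|_F\le c\sqrt n$, and hence $\|X_1\|,\|Y\|\lesssim1$.

(b) $\sigma_{\min}(D)\gtrsim n^{c_1}$.

(c) $\sigma_{\min}(X_1^-)\ge\sqrt n/c$.

Statement (a) follows from Markov's inequality and $\|(Q_1'AQ_1)^t\|\le ct^p$.

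For (b), apply Proposition 5, Lemma 1 and (6) to the explosive block. Passing to this block preserves the angles $\theta_{ik}$ and removes from $\Gamma_{ik}$ only factors bounded by $2R$. If the block is scalar, Proposition 5 and (6) suffice.

For (c), fix a unit vector $a$. By the Paley–Zygmund inequality, $|a'Q_1'x(t+1)|\ge1/c$ with conditional probability at least $1/c$ given the past. By Azuma's inequality, $\|a'X_1^-\|^2\ge n/c$ except with probability $e^{-n/c}$. A union bound over an $n^{-c}$-net, together with (a), gives (c). This is the small-ball argument of [7].

Let $f=a'X_1+d$ with $d\in\mathcal D$. Then $\|d\|\le\|f\|+n^c\|a\|$. Also $\sqrt n\|a\|/c\le\|f\|+\|d^-\|$ by (c). Combining these with (11) gives
$$\|a\|\le c\|f\|/\sqrt n,\qquad\|d\|\lesssim\|f\|. \tag{12}$$

Form $\Phi$ by appending an orthonormal basis of $\mathcal D$ to the rows of $X_1$. By (12), $\Phi\Phi'\succeq\mu I$ on the event above, for a deterministic $\mu=n^{-c}$. The column $\phi_t$ of $\Phi$ is determined by $w(1),\dots,w(t)$.

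Let $\omega$ be a row of $W$. Put $S_t=\sum_{s\le t}\phi_s\omega_s$ and $V_t=\mu I+\sum_{s\le t}\phi_s\phi_s'$. As in [16],
$$\mathbb E\,S_t'V_t^{-1}S_t\le\mathbb E\,S_{t-1}'V_{t-1}^{-1}S_{t-1}+c\,\mathbb E\,\phi_t'V_t^{-1}\phi_t,\qquad\phi_t'V_t^{-1}\phi_t\le\log\frac{\det V_t}{\det V_{t-1}}.$$
Sum over $t$, and use Jensen's inequality with $\mathbb E\|\Phi\|_F^2\lesssim1$. This gives $\mathbb E\,S_{n-1}'V_{n-1}^{-1}S_{n-1}\le c\log n$.

On the event above, $V_{n-1}\preceq2\Phi\Phi'$. After discarding a further probability $\delta/2$, the projection of every row of $W$ onto the row space of $\Phi$ therefore has norm at most $c\sqrt{\log n}$.

Write a row of $\hat A-A$ as $a'Q_1'+b'Q_2'$, and let $\omega$ be the corresponding row of $W$. Put $f=a'X_1+b'D$. By (b) and (12), for large $c_1$, both $\|b\|$ and $\|b'Y\|$ are at most $\|f\|/n$. Since $f-b'Y$ is an orthogonal projection of $\omega$,
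$$\tfrac14\|f\|^2\le\|f-b'Y\|^2=\langle\omega,f\rangle-\langle\omega,b'Y\rangle\le c\sqrt{\log n}\,\|f\|.$$
With (12), this gives $\|\hat A-A\|\le c\sqrt{(\log n)/n}$.

*Lower bound.* We make the bias found in [4, 5] uniform over a set of positive measure. Use (3) with $\ell=2$, $\|A_1-(r+10\rho)I\|\le\rho$ and $\|H\|\le\rho$. If $p=2$, take $A=B$ and $O_2=I$. Require
$$\|B-\lambda I\|\le n^{-3}r^{-n}\quad\text{for some }\lambda\in[r+1/n,\,r+2/n].$$
These matrices $A$ lie in $\mathcal E$, and $J\ge1/c$ on them. By Proposition 1, they have volume $\gtrsim r^{-3n}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal D$. Put $\tilde w=O_2'w$, $\tilde e=O_2'e$, $\zeta=O_2'z$ and $\tilde C=O_2'CO_2$. Second moment bounds show that, with probability greater than $\delta$,
$$\|\zeta\|+\|W\Pi\|_F\le c,\qquad\|W\|_F+\|Y\|_F\le c\sqrt n,$$
$$\Big\|\sum_{t<n}\tilde w(t+1)\tilde e(t)'-n\tilde C(B^{-1})'\Big\|\le c\sqrt n.$$
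The last bound uses bounded fourth moments and the fact that centered products indexed by distinct pairs of times are uncorrelated.

Choose a unit vector $v\perp\zeta$. Then $|v'B^t\zeta|=|v'(B^t-\lambda^tI)\zeta|\le c/n^2$ for $t<n$. Put $\chi=(O_2v)'X$ and $\omega=(O_2v)'W$. The bounds above give $\|\chi\|\le c\sqrt n$ and $\langle\omega,\chi\rangle\le-n/c$.

The projection of $\omega$ onto the row space of $X$ is $f=(O_2v)'(\hat A-A)X$. That space contains $\chi$, so $\|f\|\ge\sqrt n/c$. On the other hand, $X(I-\Pi)=-Y(I-\Pi)$, so
$$\|f\|^2=\langle\omega\Pi,f\rangle+\langle\omega,f(I-\Pi)\rangle\le c\|f\|+cn\|\hat A-A\|.$$
Hence $\|\hat A-A\|\ge1/c$. ∎

### A.7 Proof of Corollary 2

Both upper bounds were proved by placing the exceptional matrices with distinct eigenvalues in a sublevel set of $\min\Gamma_{ik}\Delta_{ik}^2$. It suffices to transfer Lemma 2 to the law of $A=A_x+A_uL$.

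The map $(U,L)\mapsto U(A_x+A_uL)U^{-1}$ is a submersion. To see this, suppose that $\mathrm{tr}\,Z(FA-AF+A_uE)=0$ for all $F$ and $E$. Then $ZA=AZ$ and $ZA_u=0$. So $ZA^jA_u=0$ for all $j$, and controllability gives $Z=0$.

Take $U$ uniform on $\{\|U-I\|\le1/2\}$, independent of $L$. A submersion maps a bounded, compactly supported density to a bounded density. Hence $UAU^{-1}$ has a bounded density. In particular, $A$ has distinct eigenvalues almost surely.

Similarity by $U$ preserves $\Delta_{ik}$ and changes $\theta_{ik}$ by a bounded factor. Apply Lemma 2 to $UAU^{-1}$, with $3R$ in place of $R$. ∎

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

The pairs $(A,S)$ with $AS\subset S$ form a vector bundle over the Grassmannian. It has total dimension $p^2$ and fiber coordinates $(A_1,H,B)$.

Rotate $O$ infinitesimally by a skew matrix with lower left block $Z$. In the original frame, the lower left block of $A$ changes by $ZA_1-BZ$. The other three blocks are moved by the fiber coordinates through the identity map.

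The Jacobian of $(A,S)\mapsto A$ is therefore a constant times $|\det(Z\mapsto ZA_1-BZ)|=J$. The area formula gives the claim. ∎

### B.2 Proof of Proposition 2

We may assume $y<1$. The real or imaginary part of $P$ has norm at least $1/\sqrt2$, so $\mathbb P(|P'\xi|\le a)\le ca$. The same holds for $Q$. One of the two factors must be at most $\sqrt y$, which gives the first bound.

Expand $PQ'-QP'$ in real and imaginary parts. Some part of $P$ and some part of $Q$ span a parallelogram of area at least $\theta/4$. Therefore
$$\mathbb P(|P'\xi|\le a,\ |Q'\xi|\le b)\le cab/\theta.$$
The event in question is covered by $\{|Q'\xi|\le y\}$ and the events $\{|P'\xi|\le2^{j+1}y,\ |Q'\xi|\le2^{-j}\}$ for $0\le j\le\log_2(1/y)$. Summing gives the second bound. ∎

### B.3 Proof of Proposition 3

Fix $(O,B)\in\Omega$, $\|A_1-(r+10\rho)I\|\le\rho$ and $\|H\|\le\rho$. Let $\mathcal K$ be the ball of radius $\rho$ in $\mathbb R^\ell$. For $k\in\mathcal K$, put $A(k)=A+uk'O_2'$.

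In the coordinates (3), this translates $(H,B)$ by $(O_1'uk',\,O_2'uk')$. The hypotheses give $A(k)\in\mathcal E$. The spectra of $A_1$ and $B(k)$ are at distance at least $7\rho$, so $J\ge1/c$.

Because $u\in\mathrm{range}\,C$, the trajectory law under $A(k)$ has a density $\mathcal L(k)$ with respect to its law under $A(0)$. For fixed data, $\log\mathcal L$ is quadratic in $k$, with Hessian $-\Sigma$. Here
$$\Sigma=(u'C^+u)\sum_{t<n}y(t)y(t)',$$
and $C^+$ is the pseudoinverse.

On $\mathcal W$ there is a vector $d$ with $\|d\|=3\epsilon$ and $d'\Sigma d\le1$. For all $k$,
$$\mathcal L(k+d)+\mathcal L(k-d)\ge2e^{-1/2}\mathcal L(k)\ge\mathcal L(k).$$

The success set $S=\{k:\|\tilde A-A(k)\|\le\epsilon\}$ has diameter at most $2\epsilon$. Let $\mathcal K^-$ be the ball of radius $\rho-3\epsilon$, which has at least $2/3$ of the volume of $\mathcal K$. The two translates $(S\cap\mathcal K^-)\pm d$ are disjoint subsets of $\mathcal K\setminus S$. Hence $\int_{\mathcal K\setminus S}\mathcal L\ge\int_{S\cap\mathcal K^-}\mathcal L$, and so
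$$2\int_{\mathcal K\setminus S}\mathcal L\,dk\ge\int_{\mathcal K^-}\mathcal L\,dk\qquad\text{on }\mathcal W.$$

Integrate this inequality over $\mathcal W$ under $A(0)$. The function
$$k\mapsto\mathbb P_{A(k)}\big(\mathcal W,\ \|\tilde A-A(k)\|>\epsilon\big)$$
then has average at least $q/3$ on $\mathcal K$. It is at most $2q$, so it exceeds $q/4\ge\delta$ on at least $1/24$ of $\mathcal K$.

Finally, integrate over $(O,B,A_1,H)$. For fixed $O$ and $k$, the translation preserves Lebesgue measure. So the parameters with $J\ge1/c$ that give a matrix in $\mathcal X(\tilde A)\cap\mathcal E$ have measure at least $c^{-1}\int_\Omega dB\,dO$. Almost every matrix has at most $2^p$ invariant subspaces. Proposition 1 completes the proof. ∎

### B.4 Proof of Proposition 4

Since $\mathrm{rank}\,C\ge3$, we can choose $u(O)$ measurably in $\mathrm{range}\,C\cap\mathrm{range}\,O_1$. Then $B(k)=B$. To apply Proposition 3, it suffices to show $\mathbb P(\mathcal W)\ge4\delta$.

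As in (5), $y(t)=B^t\zeta-\tilde e(t)$ with $\mathbb E\|\tilde e(t)\|^2\le c$. Each $\tilde e(t)$ is a multiple of $\zeta_2$ plus an independent centered Gaussian vector. Conditioning on $|\zeta_2|\le h$ therefore does not increase its second moment. By (9) and Markov's inequality, with probability at least $4\delta$,
$$|\zeta_2|\le h,\qquad|\zeta_1|\ge1/n,\qquad\sum_{t<n}\|\tilde e(t)\|^2\le cn.$$

On this event, take a unit vector $v\perp\zeta$. Then
$$|v'B\zeta|=\frac{|(\lambda_1-\lambda_2)\zeta_1\zeta_2+b\zeta_2^2|}{\|\zeta\|}\le(\lambda_1-\lambda_2)h+n|b|h^2\le\frac{2\tau}{n^2}.$$
By the Cayley–Hamilton theorem,
$$v'B^t\zeta=\frac{\lambda_1^t-\lambda_2^t}{\lambda_1-\lambda_2}\,v'B\zeta,$$
and the fraction is at most $cnr^n$ for $t<n$. Thus
$$\sum_{t<n}(v'y(t))^2\le\frac{c}{n\epsilon^2}+cn\le\frac{\sigma^2}{9\epsilon^2}.$$
So $\mathcal W$ occurs.

Let $\Omega$ consist of the pairs $(O\,\mathrm{diag}(I,Q'),\,QBQ')$, with $O\in\mathcal O$, $B\in\mathcal T_h$, and $Q$ a $2\times2$ orthogonal matrix. This change of frame rotates $y(t)$ and leaves $\mathcal W$ unchanged. Proposition 1 in dimension two and the invariance of Haar measure give
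$$\int_\Omega dB\,dO\ge\frac{|\mathcal O|}c\int_{\mathcal T_h}(\lambda_1-\lambda_2)\,d\lambda_1\,d\lambda_2\,db\gtrsim|\mathcal O|\,\big(1\wedge(\tau/h)\big)^2\big(1\wedge(\tau/h^2)\big).$$
Now apply Proposition 3. ∎

### B.5 Proof of Proposition 5

For a real random variable $Z$, let $\mathcal Q(Z,h)=\sup_x\mathbb P(x\le Z\le x+h)$. The Kolmogorov–Rogozin inequality [15] states that independent real variables $Z_t$ satisfy
$$\mathcal Q\Big(\sum_tZ_t,\,h\Big)\le c_0\Big(\sum_t\big(1-\mathcal Q(Z_t,h)\big)\Big)^{-1/2},$$
where $c_0$ is an absolute constant.

We may assume $\|C^{1/2}P\|=1$. Since $w(t)\in\mathrm{range}\,C$ almost surely, $\xi_t=P'w(t)$ has $\mathbb E|\xi_t|^2=1$ and $\mathbb E|\xi_t|^4\le c$. For an independent copy $\xi_t^*$, the Paley–Zygmund inequality gives $\mathbb P(|\xi_t-\xi_t^*|>1)\ge1/c$.

Put $h=R^{-n_0}/2$. For each $t\le n_0$, the real or the imaginary part of $\lambda^{-t}(\xi_t-\xi_t^*)$ exceeds $h$ in absolute value with probability at least $1/c$. One of the two parts has this property for at least $n_0/2$ indices. Let $Z_t$ be that part of $\lambda^{-t}\xi_t$.

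For those indices, $\mathcal Q(Z_t,h)^2\le\mathbb P(|Z_t-Z_t^*|\le h)\le1-1/c$. Hence $\mathcal Q(\sum_{t\le n}Z_t,h)\le c/\sqrt{n_0}$. Choose $n_0$ so that this is at most $\delta$, and set $\psi=h/2$. ∎
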